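\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}

\newcommand{\T}{\mathrm{T}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\beps}{\bm{\epsilon}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\cH}{\mathcal{H}_n}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cond}[1]{\smallskip\noindent\textbf{Condition #1.}}

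\begin{document}

\title{\bf A Short Proof of Asymptotic Optimality for Spatially Varying Coefficient Mallows Model Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatially varying coefficient Mallows model averaging combines geographically weighted regressions that use different covariates. The main theorem of Zhuang, Lv and Li (2026) states that its loss is asymptotically that of the best convex combination of the candidates. We give a short proof in two steps. First, summing leverages over small squares bounds the norm of each hat matrix, for every design. Second, a single separating hyperplane bounds the smallest loss from below, so loss and risk need not be compared uniformly. The proof uses no condition on the locations, covariates or bandwidths, and it weakens the main rate condition by a factor equal to the number of candidates. It requires the kernel to be nonnegative and bounded away from zero near the origin. The original statement omits this requirement, and we show that it is then false. Among nonnegative kernels continuous at the origin, our proof covers exactly those for which the theorem is true.
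\end{abstract}

\noindent{\it Keywords:} Asymptotic optimality; Geographically weighted regression; Leverage; Mallows criterion.

\section{Introduction}

The effect of a covariate on a spatial response often changes from place to place. Geographically weighted regression \citep{BFC98} estimates such effects by a kernel-weighted least squares fit at each location. When it is unclear which covariates to use, several such fits can be averaged. \cite{ZLL26} chose the weights by a Mallows criterion and called the result the spatially varying coefficient Mallows model averaging (SVMMA) estimator. Their main result, Theorem~1, asserts that its loss divided by the smallest loss over all weights tends to one. Their Theorem~2 is the version with estimated error variance.

Results of this type go back to \cite{Li87} for selection and \cite{H07} for averaging. \cite{WZZ10} treated continuous weights and non-nested linear models, \cite{Z21} gave alternative conditions, and \cite{ZWZZ19} treated varying coefficient partially linear models. The proof of \cite{ZLL26}, the only one we know for the SVMMA estimator, follows this line. It expands the local Gram matrices to bound their eigenvalues, and factors each hat matrix into five block matrices to bound its norm. It then runs the argument of \cite{WZZ10}, which needs four uniform estimates, two of them over all pairs of candidates. Finite-sample inequalities for Mallows averaging were obtained by \cite{B18} and \cite{P25,P26}. These concern projections, or else assume sub-Gaussian errors and bounded operator norms, so they do not yield the theorem.

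This article makes three contributions.
\begin{itemize}
\item We replace the asymptotic analysis of the hat matrices by a deterministic inequality. It combines ordinary leverages with the covering argument familiar from distribution-free kernel regression \citep{DW80,SS80}. No expansion or eigenvalue estimate for a Gram matrix is needed.

\item We remove the uniform comparison of loss and risk. As in \cite{WZZ10}, the error of the criterion is linear in the weights and is controlled by the inequality of \cite{W60}. It then suffices to bound the smallest loss from below, which we do by projecting all estimation errors onto the error of the risk-optimal average. The first-order condition behind this step is standard; see \cite{CY26} for a recent use in model averaging. We have not seen it used to bound the smallest loss.

\item We determine what the theorem needs from the kernel. Our proof assumes positivity near the origin, which every distance-decay kernel has. A counterexample shows that the theorem as originally stated fails for every nonnegative kernel that vanishes at the origin.
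\end{itemize}

Section~2 defines the estimator, Section~3 states the results, and Section~4 concludes. All proofs are in the Appendix. The main theorem needs only Lemmas~\ref{lem1} and~\ref{lem2} and the argument headed ``Proof of Theorem~1''.

\section{Methodology}

\subsection{Model Framework}

We keep the setting and notation of \cite{ZLL26}. At locations $\bs_1,\dots,\bs_n\in D\subset\mathbb{R}^2$ we observe covariates $\bX_i=(x_{i1},\dots,x_{ip})^\T$, with $x_{i1}=1$, and responses
\[
y_i=\mu_i+\epsilon_i,\qquad \mu_i=\bX_i^\T\bm\beta(\bs_i).
\]
In vector form, $\bY=\bmu+\beps$. The \emph{design} consists of $\bX=(\bX_1,\dots,\bX_n)^\T$ and $\bm\Psi=(\bs_1,\dots,\bs_n)^\T$, and $E_0$ denotes expectation given the design. Given the design, the errors are independent with mean zero and fixed variance $\sigma^2>0$.

Candidate $m\in\{1,\dots,M\}$ uses a subvector $\bX_{(m)i}$ of $\bX_i$, of length $p_m\ge1$, and a nonrandom bandwidth $h_m$. The numbers $M$, $p$ and $p_m$ may grow with $n$. For a kernel $K$ and a fixed $q\ge1$, let $\widehat{\bm\beta}_{(m)}(\bs)$ minimize
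\begin{equation}\label{wls}
\sum_{j=1}^n K(\|\bs_j-\bs\|_q/h_m)\,(y_j-\bX_{(m)j}^\T\bth)^2
\end{equation}
over $\bth$. If the local Gram matrix is singular, we take the minimizer of least norm. The fitted values $\bX_{(m)i}^\T\widehat{\bm\beta}_{(m)}(\bs_i)$ form a vector $\bP_{(m)}\bY$, where the hat matrix $\bP_{(m)}$ depends only on the design.

\subsection{Model Averaging and Weight Choice Criterion}

For $\bw$ in the simplex $\cH=\{\bw\in[0,1]^M:\sum_m w_m=1\}$, put $\bP(\bw)=\sum_m w_m\bP_{(m)}$ and $\widehat\bmu(\bw)=\bP(\bw)\bY$. Write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The loss is $L_n(\bw)=\|\widehat\bmu(\bw)-\bmu\|^2$, and the risk is
\begin{equation}\label{risk}
R_n(\bw)=E_0L_n(\bw)=\|\bP(\bw)\bmu-\bmu\|^2+\sigma^2\|\bP(\bw)\|_F^2 .
\end{equation}
The SVMMA weight vector $\widehat\bw$ is any minimizer over $\cH$ of
\[
C_n(\bw)=\|\bY-\widehat\bmu(\bw)\|^2+2\sigma^2\tr\bP(\bw).
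\]
Its feasible version $\widetilde\bw$ minimizes the criterion $\widehat C_n$ in which $\sigma^2$ is replaced by
\[
\widehat\sigma^2=\|\bY-\bP_{(M^*)}\bY\|^2\big/\bigl(n-\tr\bP_{(M^*)}\bigr),
\]
where $M^*$ indexes a candidate with the most covariates.

\section{Asymptotic Properties}

\subsection{Asymptotic Optimality of the SVMMA Estimator}

Let $R_{(m)}$ be the risk of candidate $m$, and let $\xi_n=\min_{\cH}R_n$ and $\widetilde p=\max_mp_m$. The smallest and largest bandwidths are $\underline h$ and $\bar h$, and $\bar\lambda(\cdot)$ is the largest singular value. The hypotheses of \cite{ZLL26}, in their numbering, are as follows.

\cond{1} There are an integer $G\ge1$ and a constant $c$ with $E_0\epsilon_i^{4G}\le c$ almost surely for all $i$.

\cond{2} $M\xi_n^{-2G}\widetilde p^{\,G}\sum_mR_{(m)}^G=o_p(1)$.

\cond{3} The support $D$ of the locations is bounded. On $D$, their density is $C^2$ and lies between two positive constants, and $\bm\beta$ is twice differentiable.

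\cond{4} $\max_{m,i}\|\bX_{(m)i}\|^2=O_p(\widetilde p)$, the common matrix $E(\bX_i\bX_i^\T)$ is invertible, and the moments $E(x_{il}^2x_{ik}^2)$ are uniformly bounded. The eigenvalues of all the matrices $E(\bX_{(m)i}\bX_{(m)i}^\T)$ lie between two positive constants.

\cond{5} $K$ is bounded, symmetric and compactly supported, and $\int_{\mathbb{R}^2}K(\|\bs\|_q)\,d\bs=1$.

\cond{6} $\bar h\to0$ and $n\underline h^2\to\infty$.

\cond{7} $\|\bmu\|^2=O(n)$ almost surely.

\cond{8} $\widetilde p\,\underline h^{-2}/\xi_n=o_p(1)$ and $\widetilde p\,\bar h^4\to0$.

\smallskip\noindent We also use the following three conditions.

\cond{2$'$} $\xi_n^{-2G}\widetilde p^{\,G}\sum_mR_{(m)}^G=o_p(1)$.

\cond{K} $K\ge0$, and $K\ge a$ on $[0,r]$ for some $a,r>0$.

\cond{I} Either $\widetilde p$ is bounded, or the locations are i.i.d.\ and independent of $\bX$.

\smallskip
Condition 2$'$ is Condition 2 without the factor $M$. The first half of Condition K is implicit in \cite{ZLL26}, whose proof takes square roots of the kernel weights. The second half is an addition, and Section~\ref{sec:kernel} shows that it cannot be dropped. It is the usual assumption of distribution-free kernel regression \citep{DK89}. A nonnegative kernel satisfying Condition 5 has this property if it is nonincreasing in distance, or if it is continuous and nonzero at the origin. Condition I is used only to estimate $\sigma^2$. The original proof also treats the covariates as independent of the locations, in its display (A.4).

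\begin{thm}\label{th1}
Under Conditions 1, 2$'$, 5 and K, and hence under Conditions 1--8 and K,
\[
\frac{L_n(\widehat\bw)}{\inf_{\bw\in\cH}L_n(\bw)}\overset{p}{\to}1 .
\]
\end{thm}

\begin{thm}\label{th2}
Add to Conditions 1, 2$'$, 5 and K that $D$ is bounded and that Conditions 6--8 and I hold. Then
\[
\frac{L_n(\widetilde\bw)}{\inf_{\bw\in\cH}L_n(\bw)}\overset{p}{\to}1 .
\]
\end{thm}

\begin{remark}
Theorem~\ref{th1} allows fixed grids, clustered locations and spatially dependent covariates. Condition 5 enters only through the second inequality in \eqref{cover}, which also holds for the Gaussian kernel. Both theorems therefore extend to that kernel.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{th1} works for arbitrary linear smoothers if $\widetilde p$ is replaced in Condition 2$'$ by $1+\max_m\bar\lambda^2(\bP_{(m)})$. Thus, whatever the kernel, it applies whenever the norm bound on which the original proof rests is true. For least squares candidates it gives optimality in loss under $\xi_n^{-2G}\sum_mR_{(m)}^G\to0$, which is the condition of \cite{WZZ10} without the factor $M$. For $G=1$, \citet[Corollary~1]{P25} removed this factor for optimality in risk.
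\end{remark}

\subsection{Necessity of the Kernel Condition}\label{sec:kernel}

Condition 5 admits kernels that ignore the observation at the point being fitted. For these the conclusion can fail, even under independent sampling.

\begin{thm}\label{th3}
Let $K\ge0$ satisfy Condition 5 with $K(0)=0$. There is a sequence of models, indexed by $n$, that satisfies Conditions 1--8 and for which
\[
P\Bigl\{L_n(\widehat\bw)>3\inf_{\bw\in\cH}L_n(\bw)\Bigr\}\to1 .
\]
In these models the observations are i.i.d., and covariates, locations and errors are mutually independent. Every candidate is misspecified, and with probability tending to one the local Gram matrices at all observed locations are invertible.
\end{thm}

\begin{remark}
Let $K\ge0$ satisfy Condition 5 and be continuous at the origin. By Theorems~\ref{th1} and~\ref{th3}, Theorem~1 of \cite{ZLL26} is true for $K$ if and only if $K(0)>0$. The gap in the original proof is in its Lemma~1, where a bound uniform in $\bs$ is inferred from Chebyshev's inequality at a fixed $\bs$. We do not decide the theorem for signed kernels, or for discontinuous kernels with $K(0)>0=\liminf_{t\to0}K(t)$.
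\end{remark}

\section{Concluding Remarks}

The optimality of the SVMMA estimator follows from one moment inequality and two elementary facts. The leverages within a square sum to at most the number of covariates, and the risk cannot be lowered by moving from its minimizer towards any candidate. Convergence of the local coefficient estimates plays no part. We have not treated the separate results of \cite{ZLL26} on consistency of the weights. Bandwidths chosen from the responses lie outside both the original argument and ours.

\appendix
\section*{Appendix: Proofs of Theorems}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We begin with three lemmas, the third of which is used only for Theorem~\ref{th2}. The letter $C$ denotes constants that do not depend on $n$, $m$ or the design.

\begin{lem}\label{lem1}
Under Conditions 5 and K, $\bar\lambda^2(\bP_{(m)})\le Cp_m$ for every design and every bandwidth.
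\end{lem}

\begin{proof}
Write $\bP=\bP_{(m)}$, $\bx_j=\bX_{(m)j}$ and $k_j(\bs)=K(\|\bs_j-\bs\|_q/h_m)$. Partition the plane into a grid of squares $Q$ of side $rh_m/2$. Write $j\in Q$ for $\bs_j\in Q$, and put $k_j(Q)=\sup_{\bs\in Q}k_j(\bs)$. Each square has $L_q$ diameter at most $rh_m$, and the support of $k_j$ meets a bounded number of squares. Hence, for a constant $b$,
\begin{equation}\label{cover}
k_j(\bs)\ge a\quad\text{if }\bs,\bs_j\in Q,\qquad\qquad\sum_Qk_j(Q)\le b .
\end{equation}
Take any $\by\in\mathbb{R}^n$, and let $\bth(\bs)$ be the minimizer of \eqref{wls} for this response vector. A weighted least squares fit is an orthogonal projection, so for $\bs\in Q$,
\begin{equation}\label{proj}
a\sum_{j\in Q}\{\bx_j^\T\bth(\bs)\}^2\le\sum_{j=1}^nk_j(\bs)\{\bx_j^\T\bth(\bs)\}^2\le\sum_{j=1}^nk_j(Q)\,y_j^2 .
\end{equation}
Let the leverages $\ell_i$, $i\in Q$, be the diagonal entries of the orthogonal projector onto $V=\{(\bx_j^\T\bth)_{j\in Q}:\bth\in\mathbb{R}^{p_m}\}$. They sum to $\dim V\le p_m$. Row $i$ of the projector has squared norm $\ell_i$, so $v_i^2\le\ell_i\|\bv\|^2$ for $\bv\in V$. Taking $\bs=\bs_i$ in \eqref{proj} therefore gives
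\begin{equation}\label{row}
(\bP\by)_i^2\le\ell_i\sum_{j\in Q}\{\bx_j^\T\bth(\bs_i)\}^2\le\frac{\ell_i}{a}\sum_{j=1}^nk_j(Q)\,y_j^2,\qquad i\in Q.
\end{equation}
Sum over $i\in Q$ and then over $Q$ to obtain $\|\bP\by\|^2\le(b/a)\,p_m\|\by\|^2$.
\end{proof}

\begin{lem}\label{lem2}
Let $\bu=\bu_0+\bA\beps$ and $\bv=\bv_0+\bB\beps$, where $\bu_0,\bv_0,\bA,\bB$ depend only on the design. Under Condition 1,
\[
E_0\bigl|\bu^\T\bv-E_0(\bu^\T\bv)\bigr|^{2G}\le C\bigl\{\bar\lambda^2(\bA)\,E_0\|\bv\|^2+\bar\lambda^2(\bB)\,\|\bu_0\|^2\bigr\}^G .
\]
\end{lem}

\begin{proof}
We use Theorem~2 of \cite{W60}: if the $\epsilon_i$ are independent and centered with $4G$th moments at most $c$, then for every fixed vector $\mathbf f$ and matrix $\mathbf F$,
\[
E|\mathbf f^\T\beps|^{2G}\le C\|\mathbf f\|^{2G},\qquad
E|\beps^\T\mathbf F\beps-E(\beps^\T\mathbf F\beps)|^{2G}\le C\|\mathbf F\|_F^{2G},
\]
where $C$ depends only on $G$ and $c$. Apply this given the design, with $\mathbf f=\bA^\T\bv_0+\bB^\T\bu_0$ and $\mathbf F=\bA^\T\bB$. The lemma follows because $\|\mathbf f\|\le\bar\lambda(\bA)\|\bv_0\|+\bar\lambda(\bB)\|\bu_0\|$, $\|\mathbf F\|_F\le\bar\lambda(\bA)\|\bB\|_F$ and $E_0\|\bv\|^2=\|\bv_0\|^2+\sigma^2\|\bB\|_F^2$.
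\end{proof}

\begin{lem}\label{lem3}
Let $D$ be bounded and let Conditions 5, 7, K and I hold. Then $0\le\tr\bP_{(m)}\le Cp_m(1+h_m^{-2})$ for all $m$, and $R_{(M^*)}=O_p(n)$.
\end{lem}

\begin{proof}
We keep the notation of Lemma~\ref{lem1}. If $\by$ is the $i$th unit vector and $\bs=\bs_i$, the normal equations show that the middle term of \eqref{proj} equals $K(0)P_{ii}$. Hence $P_{ii}\ge0$, and the first inequality of \eqref{row} gives $P_{ii}\le K(0)\ell_i/a$. At most $C(1+h_m^{-2})$ squares meet $D$, which proves the trace bound.

Now let $m=M^*$. By \eqref{row} and $\ell_i\le1$, each row of $\bP$ has squared norm at most $b/a$. By \eqref{risk} and Condition 7, it remains to show that $\|\bP\bmu\|^2=O_p(n)$. For bounded $\widetilde p$ this follows from Lemma~\ref{lem1}. Otherwise we replace each location by a fresh copy, in the spirit of the exchangeability argument of \cite{S77}.

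Take $\by=\bmu$. If $\bx_i\ne\mathbf0$, the minimum of $\sum_{j\ne i}k_j(\bs)(\mu_j-\bx_j^\T\bth)^2$ subject to $\bx_i^\T\bth=u$ has the form $\alpha u^2-2\nu u+\text{const}$ with $\alpha\ge0$. Put $g_i(\bs)=|\nu|/(a+\alpha)$, and put $g_i=0$ if $\bx_i=\mathbf0$. The function $g_i$ involves neither $\bs_i$ nor $\mu_i$. Let $\bs$ lie in the square containing $\bs_i$. Then $a\le k_i(\bs)\le b$, and $\bx_i^\T\bth(\bs)=\{k_i(\bs)\mu_i+\nu\}/\{k_i(\bs)+\alpha\}$ when $\bx_i\ne\mathbf0$. In all cases,
\begin{equation}\label{compare}
|\bx_i^\T\bth(\bs)|\le|\mu_i|+g_i(\bs),\qquad g_i(\bs)\le(b/a)\{|\mu_i|+|\bx_i^\T\bth(\bs)|\}.
\end{equation}
For each square of positive probability, draw $\bt_Q$ from the law of $\bs_1$ given $\bs_1\in Q$, independently of the design. Set $\bt_i=\bt_Q$ for $i\in Q$. The second inequality of \eqref{compare}, with \eqref{proj} and \eqref{cover}, gives for any vector $\bmu$
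\begin{equation}\label{fresh}
\sum_ig_i(\bt_i)^2\le C\|\bmu\|^2 .
\end{equation}
Fix $B>0$, and let $J_i$ be the indicator of $\sum_{j\ne i}\mu_j^2\le Bn$. The points $\bs_i$ and $\bt_i$ have the same law, and each is independent of $(g_i,J_i)$. Therefore
\[
E\sum_iJ_i\,g_i(\bs_i)^2=E\sum_iJ_i\,g_i(\bt_i)^2\le2CBn .
\]
For the last step, note that if at least two of the $J_i$ equal one, then $\|\bmu\|^2\le2Bn$ and \eqref{fresh} applies. If only $J_i$ equals one, apply \eqref{fresh} with $\mu_i$ replaced by zero. By Condition 7, all the $J_i$ equal one with probability arbitrarily close to one when $B$ is large. Thus $\sum_ig_i(\bs_i)^2=O_p(n)$, and the first inequality of \eqref{compare} gives $\|\bP\bmu\|^2=O_p(n)$.
\end{proof}

\noindent\textbf{Proof of Theorem 1}

\smallskip
Let $\be_m=\bP_{(m)}\bY-\bmu$ and $\be(\bw)=\sum_mw_m\be_m$, so that $L_n(\bw)=\|\be(\bw)\|^2$. Choose a minimizer $\bw^*$ of $R_n$ as a function of the design. Put $\be^*=\be(\bw^*)$ and
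\[
\Delta=\max_{\bu\in\{\beps,\,\be^*\}}\ \max_{1\le m\le M}\bigl|\bu^\T\be_m-E_0(\bu^\T\be_m)\bigr| .
\]
Lemma~\ref{lem1} and convexity give $\bar\lambda^2(\bP(\bw))\le C\widetilde p$ on $\cH$. Also $\|E_0\be^*\|^2\le\xi_n\le R_{(m)}=E_0\|\be_m\|^2$. Applying Lemma~\ref{lem2} to each of the $2M$ terms, we get $E_0\Delta^{2G}\le C\widetilde p^{\,G}\sum_mR_{(m)}^G$. By Condition 2$'$, the conditional Markov inequality and bounded convergence, $\Delta/\xi_n=o_p(1)$.

Since $E_0(\beps^\T\be_m)=\sigma^2\tr\bP_{(m)}$, we have
\[
C_n(\bw)=L_n(\bw)+\|\beps\|^2-2\sum_mw_m\{\beps^\T\be_m-E_0(\beps^\T\be_m)\}.
\]
The sum is at most $\Delta$ in absolute value, so
\begin{equation}\label{excess}
L_n(\widehat\bw)-\inf_{\cH}L_n\le4\Delta .
\end{equation}

The derivative of $R_n$ at $\bw^*$ towards the $m$th vertex of $\cH$ is $2E_0\{\be^{*\T}(\be_m-\be^*)\}$, and it is nonnegative. Thus $E_0(\be^{*\T}\be_m)\ge\xi_n$ for every $m$, and so $\be^{*\T}\be(\bw)\ge\xi_n-\Delta$ for every $\bw\in\cH$. On the event $\Delta\le\xi_n/2$, whose probability tends to one, the Cauchy--Schwarz inequality gives
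\begin{equation}\label{lower}
\inf_{\cH}L_n\ge\frac{\xi_n^2}{4\|\be^*\|^2}.
\end{equation}
On this event, \eqref{excess} and \eqref{lower} yield
\[
0\le\frac{L_n(\widehat\bw)}{\inf_{\cH}L_n}-1\le16\,\frac{\Delta}{\xi_n}\cdot\frac{\|\be^*\|^2}{\xi_n}.
\]
The last factor has mean one, so the right side is $o_p(1)$. \qed

\bigskip
\noindent\textbf{Proof of Theorem 2}

\smallskip
Let $T_n=\max_m\tr\bP_{(m)}$. Lemma~\ref{lem3} and Conditions 6 and 8 give $T_n=o_p(\xi_n)$ and $\xi_n\le R_{(M^*)}=O_p(n)$, so $T_n=o_p(n)$. Moreover, $E_0\|\bY-\bP_{(M^*)}\bY\|^2\le2n\sigma^2+2R_{(M^*)}=O_p(n)$. Hence $\widehat\sigma^2=O_p(1)$, and
\[
\sup_{\cH}|\widehat C_n-C_n|\le2|\widehat\sigma^2-\sigma^2|\,T_n=o_p(\xi_n).
\]
So \eqref{excess} holds for $\widetilde\bw$ with an extra term $o_p(\xi_n)$. Dividing by \eqref{lower} completes the proof. \qed

\bigskip
\noindent\textbf{Proof of Theorem 3}

\smallskip
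We give all the hat matrices a common huge entry. This makes the risk so large that Conditions 2 and 8 hold. Weights that depend on $\bY$ can cancel the effect of the entry, and the criterion then overfits. Below, ``w.h.p.'' means with probability tending to one.

\smallskip\noindent\emph{Construction.}
Let the locations be i.i.d.\ uniform on $[0,1]^2$, and give every candidate the bandwidth $h=(B_1n^{-1}\log n)^{1/2}$. Put $k_{ij}=K(\|\bs_i-\bs_j\|_q/h)$ and $\bar K=\sup K$. Call sites $i$ and $j$ \emph{neighbors} if $k_{ij}>0$, and note that $k_{ii}=0$. For $j\ne i$ and large $n$, we have $E(k_{ij}\mid\bs_i)\ge h^2/4$ and $P(k_{ij}>0\mid\bs_i)\le Ch^2$. By Chernoff's inequality and a union bound, there are constants $B_1,B_2$ such that w.h.p.\ every site $i$ has at most $N=B_2\log n$ neighbors and satisfies $\sum_jk_{ij}\ge\bar K\log n$. Every site then has at least $\log n$ neighbors. Choose a nonrandom $\eta=\eta_n\in(0,1)$ so small that w.h.p.\ every positive $k_{ij}$ is at least $\eta$. We work on these events, and set
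\[
M=4^n,\qquad\delta=\frac{\eta^2}{Mn^3},\qquad\rho=1-e^{-1/(10B_2)},\qquad\gamma=\frac{1-\sqrt{1-\rho}}{4}.
\]

All the following choices are independent of each other and of the locations. Site $i$ is \emph{large} ($d_i=1$) with probability $\rho$, and \emph{small} ($d_i=\delta$) otherwise. It is \emph{frozen} with probability $n^{-2/5}$, and \emph{free} otherwise. At a frozen site $z_{i1}=\dots=z_{iM}=1$, and at a free site these are uniform random signs. The errors $\epsilon_i$ are uniform random signs. Let $\bX_i=(1,d_iz_{i1},\dots,d_iz_{iM})^\T$ and $\mu_i=\gamma$. Candidate $m$ uses only the covariate $d_iz_{im}$. It omits the intercept and is therefore misspecified. Its local Gram matrices at the sites are positive scalars, and
\[
(\bP_{(m)})_{ij}=z_{im}S_{ij}z_{jm},\qquad S_{ij}=\frac{k_{ij}d_id_j}{\sum_lk_{il}d_l^2},\qquad S_{ii}=0 .
\]
Call a site \emph{exposed} if it is large and all its neighbors are small. We need four facts.
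\begin{enumerate}
\item[(a)] W.h.p.\ some frozen exposed site has a frozen neighbor. Indeed, given the locations, a greedy choice yields at least $n/(N+1)^2$ sites with disjoint closed neighborhoods. They have this property independently, each with probability at least $n^{-4/5}\rho(1-\rho)^N=\rho n^{-9/10}$.
\item[(b)] For any fixed $C$, w.h.p.\ no three frozen sites lie within distance $Ch$ of one another. The expected number of such triples is $O(n^3h^4n^{-6/5})=o(1)$.
\item[(c)] Only $o_p(n)$ sites are exposed, frozen or neighbors of a frozen site. Given the locations, their expected proportion is at most $(1-\rho)^{\log n}+(N+1)n^{-2/5}$.
\item[(d)] W.h.p.\ every sign pattern on the free sites occurs in some candidate. The failure probability is at most $2^n(1-2^{-n})^M$.
\end{enumerate}

\noindent\emph{Verification of the conditions.}
Conditions 1, 3 and 5--7 are immediate. Condition 4 holds because the covariates are bounded by one and $E(\bX_i\bX_i^\T)\succeq(1-n^{-2/5})\rho\,\mathbf I$. For a site $i$ and neighbor $j$ as in (a), every $\bP(\bw)$ has $(i,j)$ entry $S_{ij}\ge\eta/(\delta n\bar K)$. By \eqref{risk}, $\xi_n\ge\eta^2/(\delta n\bar K)^2$, and Condition 8 follows. The row sums of $S$ are at most $1/\delta$ and $|y_j|\le2$, so $R_{(m)}\le9n/\delta^2$. With $G=1$, the quantity in Condition 2 is thus w.h.p.\ at most $9\bar K^4M^2n^5\delta^2/\eta^4=9\bar K^4/n$.

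\smallskip\noindent\emph{Two attainable fits.}
Let $\bt\in[-1,1]^n$ have $t_i=1$ at the frozen sites. Average the matrix $(z_iS_{ij}z_j)$ over independent signs $z_i$ with means $t_i$. By (d) and $S_{ii}=0$, this shows that the vector with entries
\[
v_i=t_i\sum_jS_{ij}t_jy_j
\]
equals $\widehat\bmu(\bw)$ for some $\bw\in\cH$. For $\tau\in\{0,1\}$, define $\bv^\tau$ by taking $t_i=\tau\epsilon_i$ at the free, large, unexposed sites and $t_i=0$ at the other free sites, with one exception. If a frozen exposed site $i$ has a frozen neighbor $j$, then at every other neighbor $l$ of $i$ we put
\[
t_l=-\frac{k_{ij}\,y_j}{y_l\sum_{l'\ne j}k_{il'}} .
\]
These sites $l$ are small. By (b), they are free and adjoin no other frozen exposed site. Also $|t_l|\le1$ for large $n$, because every $|y_j|$ lies in $[3/4,5/4]$. This choice makes $v_i^\tau=0$ at every exposed site.

At a small site, the row sum of $S$ is at most one. At a large unexposed site, the entries of $S$ sum to $1-o(1)$ over the large neighbors and to $o(1)$ over the small ones, uniformly, since $\delta n/\eta\to0$. Hence $|v_i^\tau|\le2$ at all sites for large $n$.

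Now let $i$ be a site not counted in (c). If $i$ is small, then $v_i^\tau=0$. If $i$ is large, its large neighbors $j$ are free and unexposed, so $t_jy_j=\tau(1+\gamma\epsilon_j)$. Then $v_i^0=0$ and $|v_i^1-\epsilon_i|\le\gamma+o(1)$. The proportion of small sites tends to $1-\rho$, so
\[
\frac{\|\bv^0\|}{\sqrt n}=o_p(1),\qquad
\frac{\|\bY-\bv^1\|}{\sqrt n}\le\sqrt{1-\rho}+2\gamma+o_p(1)=1-2\gamma+o_p(1).
\]

\noindent\emph{Conclusion.}
The first bound gives $\inf_{\cH}L_n\le\|\bv^0-\bmu\|^2=\{\gamma^2+o_p(1)\}n$. All the traces vanish, so $\widehat\bw$ minimizes $\|\bY-\widehat\bmu(\bw)\|$. The second bound therefore gives
\[
L_n(\widehat\bw)^{1/2}\ge\|\beps\|-\|\bY-\widehat\bmu(\widehat\bw)\|\ge\sqrt n-\|\bY-\bv^1\|\ge\{2\gamma-o_p(1)\}\sqrt n .
\]
Since $\gamma>0$ is fixed, $L_n(\widehat\bw)>3\inf_{\cH}L_n$ w.h.p. \qed

\end{document}
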